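# Game Implementation in Graphical Games with Few Strategies: Six Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Game Implementation, a designer promises payments so that each player's undominated strategies are all desired, and tries to keep the worst-case payment small. Chen et al. (2022) proved this problem NP-hard for graphical games of degree three and left degree two and trees open.

For every fixed bound $k\ge3$ on the number of strategies per player, and every graph class closed under topological minors, we determine whether the problem admits a polynomial-time algorithm, an FPTAS, a PTAS, or a constant-factor approximation. The algorithms are unconditional, and the matching lower bounds assume the Exponential Time Hypothesis (ETH). The answers depend only on which of six explicit graph families the class contains. In particular, for such $k$ the problem is NP-complete on paths. It has a PTAS on trees but, under ETH, none for treewidth two. With two strategies, it is polynomial-time solvable for degree two and $\Sigma_2^p$-complete on planar graphs of degree three.

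## 1 Introduction

The operator of a network can rarely dictate what its participants do, but can often reward them. A reward may depend on what a participant and its neighbors do. Many promised rewards are then never paid, because the situations they cover do not arise.

Monderer and Tennenholtz (2004) turned this observation into an optimization problem, now called Game Implementation. We are given a game and a set of desired strategies for each player. We must promise nonnegative payments that make all other strategies dominated. The cost is the largest total payment over the profiles of undominated strategies.

Chen et al. (2022) asked what obstructs efficient algorithms for this problem. They showed that two players with many strategies already cause NP-hardness. They therefore turned to graphical games with few strategies, and proved NP-hardness for degree three. They proposed degree two and trees as the next cases to study. We address the general question: *on which networks can good payment promises be computed?*

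**Contribution.** The answer involves six families of graphs, each indexed by an integer $t$.

- The *$t$-path* has $t$ edges.
- The *$t$-spider* consists of $t$ paths of $t$ edges that share one end.
- The *$t$-bush* is the tree whose root has $t$ children, each with $t$ children.
- The *thick $t$-path* arises from the $t$-path by replacing each edge with $t$ paths of length two.
- The *thick $t$-star* arises in the same way from the star with $t$ edges.
- The *$t$-wall* is the $t\times t$ hexagonal grid.

A graph is a *topological minor* of $H$ if some subdivision of it is a subgraph of $H$. The classes closed under topological minors include all minor-closed classes and all classes defined by a degree bound.

**Theorem 1.1.** *Fix $k\ge 3$ and a graph class $\mathcal H$ closed under topological minors, and assume ETH. On graphical games with graph in $\mathcal H$ and at most $k$ strategies per player, Game Implementation has*

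1. *a polynomial-time algorithm if and only if $\mathcal H$ excludes a path and a bush;*
2. *an FPTAS if and only if $\mathcal H$ excludes a wall, a spider, a bush, and a thick path;*
3. *a PTAS if and only if $\mathcal H$ excludes a wall and a thick star;*
4. *a constant-factor approximation if and only if $\mathcal H$ excludes a wall.*

*The problem is in NP if $\mathcal H$ excludes a wall, and $\Sigma_2^p$-complete otherwise. This last statement and all the algorithms hold without ETH.*

For familiar classes and fixed $k\ge3$, the theorem gives the following.

| Graph class | Decision problem | Best guarantee under ETH |
|---|---|---|
| bounded vertex cover number | in P | exact |
| degree at most two | NP-complete | FPTAS |
| forests; outerplanar graphs | NP-complete | PTAS |
| treewidth at most $\omega$, for fixed $\omega\ge2$ | NP-complete | constant factor |
| planar graphs; degree at most three | $\Sigma_2^p$-complete | no finite factor |

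The assumption $k\ge3$ matters: with two strategies, degree two is solvable in polynomial time (Theorem 7.4). We do not give a full classification for $k=2$.

Two effects explain why treewidth alone does not decide the matter. First, the designer minimizes a maximum of sums, so one part of the network affects the rest through a vector of conditional costs. Balancing these vectors is hard even on a path. Second, a player can have logarithmically many neighbors and still have a utility table of polynomial size. Such a player can combine many cost vectors, or pass on a long one.

**Further related work.** Eidenbenz et al. (2011) and Deng, Tang, and Zheng (2016) studied implementation for games in standard form. Chen et al. related zero-cost implementation to a stability condition, which coincides with the one underlying Shapley's weak saddles. For the complexity of saddles, see Brandt et al. (2011) and Brandt, Brill, and Suksompong (2026).

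Graphical games are due to Kearns, Littman, and Singh (2001). Their pure Nash equilibria can be computed in polynomial time for bounded treewidth (Gottlob, Greco, and Scarcello 2005). Jiang and Safari (2010) classified the tractable classes of bounded in-degree, and Lampis and Lu (2026) revisited the dependence on width.

Our algorithms build on the tree-partition theorem of Ding and Oporowski (1996), the shifting technique of Baker (1994) in the form of Dvořák and Sereni (2020), and the propagation of approximate vectors used for Bayesian networks by de Campos (2011). Our reduction for thick stars spreads a codeword over few parties, in the spirit of distributed PCPs (Abboud, Rubinstein, and Williams 2017; Karthik, Laekhanukit, and Manurangsi 2019).

## 2 Preliminaries

We write $[E]$ for the indicator of a statement $E$. ETH asserts that, for some $s>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{sn})$.

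**Graphical games.** The players are the $n$ vertices of a graph $H$. We write $N(i)$ and $N[i]$ for open and closed neighborhoods. Player $i$ has a strategy set $X_i$, and we put $X_S=\prod_{i\in S}X_i$. The utility $U_i\colon X_{N[i]}\to\mathbb Q$ is given as a table. We write $U_i(x,y)$ with $x\in X_i$ and $y\in X_{N(i)}$.

A strategy *dominates* another if it is at least as good for every $y$ and better for some $y$. Every dominated strategy is dominated by an undominated one.

A *payment promise* consists of functions $V_i\colon X_{N[i]}\to\mathbb R_{\ge0}$. Its *cost* is the maximum of $\sum_iV_i$ over the profiles of strategies that are undominated for the utilities $U_i+V_i$.

> **Game Implementation**
> **Instance:** A graphical game, nonempty sets $O_i\subseteq X_i$, and a rational $\delta\ge0$.
> **Question:** Is there a payment promise of cost at most $\delta$ under which all undominated strategies of each player $i$ lie in $O_i$?

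Let $L$ be the input length and $\Delta$ the maximum degree. We delete players with only one strategy, as they play no role. Then $\Delta\le\log_2L$, so $2^{O(\Delta)}$ is polynomial in $L$.

**Plans.** Following Eidenbenz et al. and Chen et al., we describe a solution by recording which strategy dominates which. A *plan* $F$ consists of maps $F_i\colon X_i\to O_i$ with $F_i\circ F_i=F_i$. Let $P_i$ be the image of $F_i$, and let $P=\prod_iP_i$. For $p\in P_i$ and $y\in P_{N(i)}$, the *payment* to $i$ is
$$w_i(p,y)=\max_{x:\,F_i(x)=p}U_i(x,y)-U_i(p,y)\ \ge0 .$$
Put $W=\sum_iw_i$. The *value* of the plan is $\operatorname{val}(F)=\max_{x\in P}W(x)$, and OPT is the least value of a plan.

Domination also requires one strict inequality, which needs some care. Call $(i,p)$ *tight* if $P_{N(i)}=X_{N(i)}$ and some $x\ne p$ with $F_i(x)=p$ satisfies $U_i(x,y)=U_i(p,y)+w_i(p,y)$ for all $y$. Call $F$ *safe* if every tight pair $(i,p)$ has a $y$ such that $W(x)<\operatorname{val}(F)$ for all $x\in P$ extending $(p,y)$.

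**Lemma 2.1.** *An instance is positive if and only if some plan has value less than $\delta$ or some safe plan has value $\delta$.*

*Proof.* The condition says that some plan has value at most $\delta$ and gives each tight pair $(i,p)$ a *witness*: a $y$ such that $W<\delta$ on all profiles in $P$ extending $(p,y)$.

For the forwards direction, take a solution $V$. Let $F_i$ fix the undominated strategies and map each other strategy to an undominated one that dominates it. As $V_i\ge0$, we have $V_i\ge w_i$ on $P$, so $\operatorname{val}(F)\le\delta$. For a tight pair, the strict inequality in the domination gives a $y$ with $V_i(p,y)>w_i(p,y)$. This $y$ is a witness.

For the backwards direction, promise nothing for strategies outside $P_i$. For $p\in P_i$, promise $w_i(p,y)$ if $y\in P_{N(i)}$, and more than every utility difference otherwise. For each tight pair, add a small amount at its witness. Now $F_i(x)$ dominates each $x\notin P_i$. The total promise on $P$ is at most $\delta$ if the added amounts are small enough. ∎

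Thus OPT is the infimum of the achievable costs, and a plan $F$ yields promises of cost arbitrarily close to $\operatorname{val}(F)$ or lower. A *$\rho$-approximation* outputs a plan $F$ and a number $v$ with $\operatorname{val}(F)\le v\le\rho\cdot\mathrm{OPT}$. A PTAS achieves $\rho=1+\varepsilon$ in polynomial time for each fixed $\varepsilon\in(0,1]$. An FPTAS does so in time polynomial in $L$ and $1/\varepsilon$.

The lemma places the problem in $\Sigma_2^p$: guess a plan and witnesses, and check all profiles. For games in standard form, where all profiles are listed, this gives the membership of Game Implementation in NP that Chen et al. conjectured.

**Gadgets.** In our reductions, strategies $0$ and $1$ are desired and strategy $c$ is undesired. The integer $M$ is chosen larger than all thresholds under discussion. We use five kinds of players.

- A *selector* has strategies $0,1$ and utility zero.
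- A *checker* for a function $h\ge0$ has strategies $0,c$, with $U(0,y)=0$ and $U(c,y)=h(y)$.
- A *follower* of a neighbor $j$ has strategies $0,1$, with $U(b,y)=M[y_j=b]$.
- A *partner* of $j$ is a leaf attached to $j$. It has strategies $0,1$, with $U(b,y)=M[y_j=1-b]$.
- An *active checker* for $h$ has strategies $0,1,c$ and its own partner. With $0$ and $1$ it follows the partner, and $U(c,y)=h(y)$, where $h$ ignores the partner.

Call player $i$ *free* if $P_i=\{0,1\}$.

**Observation 2.2.** *Consider a plan of value less than $M$. If $i$ follows $j$, then $P_j\subseteq P_i$. A player that follows its own partner is free, and so is the partner.*

*Proof.* If $b\in P_j\setminus P_i$, then $F_i(b)=1-b$, and $i$ is paid at least $M$ when $j$ plays $b$. In the same way, $b\in P_i$ forces the partner of $i$ to retain $1-b$. The second statement follows by combining the two implications. ∎

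Selectors, free followers, and free partners are paid nothing. A checker is paid $h(y)$. A free active checker $i$ is paid at most $h(y)$, with equality when it plays $F_i(c)$ and its partner plays the opposite.

Suppose a game consists of these five kinds of players, every follower follows its own partner or an active checker, and the functions $h$ depend only on selectors and followers. If $M$ exceeds the sum of the maxima of these functions, then
$$\mathrm{OPT}=\min_z\max_x\sum_hh(z,x),\tag{1}$$
where $z$ assigns bits to the selectors and $x$ to the followers. For "$\ge$", take any $z$ that the plan permits. For "$\le$", restrict the selectors to $z$ and leave all followers, partners, and active checkers free.

## 3 Game Implementation is $\Sigma_2^p$-complete for Planar Graphs of Degree Three

We begin with the obstruction caused by walls.

**Theorem 3.1.** *On planar graphs of degree at most three with two strategies per player, Game Implementation is $\Sigma_2^p$-complete. On these games it is also NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1$.*

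*Proof.* We use the crossover gadget of Lichtenstein (1982), followed by the usual replacement of each variable with a cycle of implications. This turns a 3-CNF formula $\Phi(u)$ into a CNF formula $\Phi'(u,u')$ with $\Phi(u)\Leftrightarrow\exists u'\,\Phi'(u,u')$. The incidence graph of $\Phi'$ is planar and has degree at most three.

The second statement follows the pattern of the degree-three reduction of Chen et al. Make each variable of $\Phi'$ a selector. Make each clause a checker that is paid $1$ if the clause is violated and $0$ otherwise. Then apply (1).

For the first statement, we reduce from deciding $\exists u\,\forall v\,\neg\Phi(u,v)$. By the transformation above, with the new variables added to $v$, we may assume that the incidence graph is planar of degree at most three.

The variables in $u$ become selectors. For each variable in $v$, subdivide every incident edge by a *copy* that follows its own partner. The variable itself becomes a checker that is paid $1$ if its copies agree. Each clause becomes a checker that is paid $1$ if it is satisfied. In all other cases these checkers are paid $0$. The graph remains planar of degree at most three.

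Let $K$ be the number of checkers. For fixed $u$, the sum in (1) can reach $K$ exactly when some $v$ satisfies $\Phi(u,v)$. So $\mathrm{OPT}\le K-1$ if the quantified formula is true, and $\mathrm{OPT}=K$ otherwise. Take $\delta=K-\frac12$. ∎

## 4 Game Implementation is Hard for Paths, Spiders, and Bushes

In this section we show that three different kinds of trees are obstructions.

**Theorem 4.1.** *With at most three strategies per player, Game Implementation is NP-hard on paths. Under ETH it has neither a polynomial-time algorithm nor an FPTAS on subgraphs of spiders, and the same holds on subgraphs of bushes.*

We reduce from the following problem.

> **Group Partition**
> **Instance:** Items $\ell$ with positive integer weights $a_\ell$, divided into $d$ groups, and a list of pairs $(x,\beta)\in\{0,1\}^d\times\mathbb Z$.
> **Question:** Are there bits $z_\ell$ such that every listed pair satisfies
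> $$\operatorname{load}_z(x):=\sum_{j=1}^d\ \sum_{\ell\text{ in group }j}a_\ell[z_\ell=x_j]\ \le\ \beta\ ?$$

For $d=1$ this contains Partition and is NP-hard.

An instance of 1-in-3-SAT is a system of equations $z_u+z_v+z_w=1$ over $\{0,1\}$. Let $\hat n$ count its variables and equations together. Under ETH the problem cannot be solved in time $2^{o(\hat n)}$, by sparsification (Impagliazzo, Paturi, and Zane 2001) and the linear-size reduction of Schaefer (1978).

**Lemma 4.2.** *1-in-3-SAT reduces in polynomial time to instances of Group Partition in which $d$, the group sizes, and the bit lengths of all numbers are $O(\hat n^{2/3})$.*

*Proof.* Let $r=\lceil\hat n^{2/3}\rceil$. Split the variables into $O(\hat n^{1/3})$ blocks $J$ and the equations into $O(\hat n^{1/3})$ blocks $I$, all of size at most $r$. Let $p(\cdot)\in\{0,\dots,r-1\}$ denote the position within a block. Put
$$b_I=\sum_{e\in I}4^{p(e)},\qquad b_{I,v}=\sum_{e\in I:\ v\text{ occurs in }e}4^{p(e)}.$$
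No carries occur in base four, so the equations in $I$ hold exactly when $\sum_vb_{I,v}z_v=b_I$.

Create the following groups:

- $A_J$, with an item of weight $2^{p(v)}$ for each $v\in J$;
- $B_{IJ}$, with an item of weight $2^{p(v)}+2^rb_{I,v}$ for each $v\in J$;
- $C_{IJ}$, with weights $2^r,2^{r+1},\dots,2^{3r-1}$.

Let $T$ be their total weight. Add a slack group of powers of two whose subset sums include $0,\dots,T$.

Call an item *chosen* if its bit is $1$, and let $s(\cdot)$ be the chosen weight of a group. We require that

1. $s(A_J)+s(B_{IJ})+s(C_{IJ})$ equals the total weight of $B_{IJ}$, for all $I,J$;
2. $\sum_Js(C_{IJ})=2^rb_I$ for all $I$;
3. the total chosen weight is $T$.

Modulo $2^r$, the first requirement says that the variables not chosen in $B_{IJ}$ are those chosen in $A_J$. Call these variables true. The requirement then says that $s(C_{IJ})$ is $2^r$ times the sum of $b_{I,v}$ over the true $v\in J$. That sum is below $4^r$, so this value can be realized. The second requirement now expresses the equations. The third can always be met with the slack group.

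Each requirement prescribes the chosen weight $b$ of some set $S$ of groups. Let $x$ be the indicator vector of $S$, and let $B'$ be the total weight outside $S$. The third requirement is $\operatorname{load}_z(1,\dots,1)=T$. Given this, each other requirement is equivalent to $\operatorname{load}_z(x)=2b+B'-T$. The loads of $x$ and its complement add up to the total weight, so two listed pairs express each such equality. ∎

*Proof of Theorem 4.1.* Take an instance of Group Partition of total weight $B$. Let $K$ be the maximum of $B$ and all listed $\beta$. Let $h(x)$ be the largest $K-\beta$ over listed pairs $(x,\beta)$, or $0$ if there is none. Then $z$ is a solution exactly when
$$\max_x\big(h(x)+\operatorname{load}_z(x)\big)\le K.\tag{2}$$

Both constructions have a central checker for $h$, adjacent to $d$ *terminals* whose strategies form $x$. Intuitively, the designer sets $z_\ell$ by deciding whether $0$ or $1$ dominates $c$ for the player of item $\ell$.

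*Bushes.* Terminal $j$ follows its own partner. For each item $\ell$ of group $j$, attach a leaf with strategies $0,1,c$. When the terminal plays $u\in\{0,1\}$, the leaf has utilities
$$U(c,u)=a_\ell,\qquad U(b,u)=a_\ell[b\ne u].$$
Let $z_\ell=F_\ell(c)$. When the leaf plays $z_\ell$, it is paid at least $a_\ell[z_\ell=u]$. If it is free, it is paid exactly this amount, and nothing when it plays $1-z_\ell$. The terminals are free in every plan of value below $M$. Hence OPT is the minimum over $z$ of the left side of (2).

*Spiders.* A group with items $1,\dots,q$ becomes a path $t_0,r_1,t_1,\dots,r_q,t_q$ with terminal $t_q$. Player $t_0$ follows its own partner, and $t_\ell$ follows $r_\ell$. Player $r_\ell$ has the following utilities, for $u,b\in\{0,1\}$.

| $(t_{\ell-1},t_\ell)$ play | utility of $b$ | utility of $c$ |
|---|---|---|
| $(u,1-u)$ | $M[b=u]$ | $0$ |
| $(u,u)$ | $a_\ell[b\ne u]$ | $B+a_\ell$ |

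We claim that all these players are free in a plan of value below $M$. This holds for $t_0$. Suppose $t_{\ell-1}$ is free, and let $b\in P_{t_\ell}$. The first row forces $1-b\in P_{r_\ell}$, and hence $1-b\in P_{t_\ell}$. Repeating the argument gives $b\in P_{r_\ell}$, which proves the claim.

Let $z_\ell=F_{r_\ell}(c)$. Player $r_\ell$ is paid $B+a_\ell[z_\ell=u]$ if it plays $z_\ell$ and both neighbors play $u$. Otherwise it is paid nothing.

Fix the terminal's strategy $x_j$. If all $t_\ell$ play $x_j$, the largest payment on the path is $qB+\sum_\ell a_\ell[z_\ell=x_j]$. Otherwise some $r_\ell$ is unpaid, and the payment is at most $qB$. So OPT is the same as for bushes, plus $B$ times the number of items.

In both cases we obtain an integer $K'$ such that $\mathrm{OPT}\le K'$ for positive instances and $\mathrm{OPT}\ge K'+1$ for negative ones. For $d=1$ the second construction is a path of polynomial size, which proves NP-hardness.

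For the instances of Lemma 4.2, both $L$ and $K'$ are $2^{O(\hat n^{2/3})}$. A polynomial-time algorithm with $\delta=K'+\frac12$, or an FPTAS with $\varepsilon=1/(2K')$, would therefore contradict ETH. ∎

## 5 Game Implementation is Hard to Approximate for Thick Paths and Thick Stars

Two players with many common neighbors can read the same long bit string. We use such strings to name clauses. For a 3-CNF formula with $\hat n$ variables, fix a surjection from the strings of some length $O(\log\hat n)$ onto its clauses.

**Theorem 5.1.** *Unless $\mathrm P=\mathrm{NP}$, Game Implementation with at most three strategies per player has no FPTAS on subgraphs of thick paths.*

*Proof.* Create *registers* $R_0,\dots,R_{\hat n}$, each a set of followers whose strategies name a clause. For each variable $i$, create an active checker adjacent to $R_{i-1}$, to $R_i$, and to a private selector $z_i$. Each register member follows an adjacent active checker. The graph is a subgraph of a thick path, and the tables have polynomial size.

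The function of checker $i$ is $1$ if its two registers agree and setting variable $i$ to $z_i$ does not satisfy the named clause. Otherwise it is $0$.

The sum in (1) reaches $\hat n$ exactly when all registers agree and name a clause that $z$ violates. So $\mathrm{OPT}\le\hat n-1$ if the formula is satisfiable, and $\mathrm{OPT}=\hat n$ otherwise. An FPTAS would distinguish these cases. ∎

**Theorem 5.2.** *Under ETH, Game Implementation with at most three strategies per player has no polynomial-time $\rho$-approximation on subgraphs of thick stars for any $\rho<5/4$.*

*Proof.* Fix an integer $\ell$ and put $m=2^\ell$. The Hadamard code maps $\ell$ bits to $m$ bits, and distinct codewords are at distance $m/2$. Split the variables of a 3-CNF formula into $\lceil\hat n/\ell\rceil$ blocks of $\ell$ variables, padding the last block.

Create $m$ active checkers, called *tips*. Tip $v$ has a private selector $z_{v,j}$ for each block $j$. Intuitively, the word $(z_{v,j})_v$ encodes the assignment of block $j$. Each tip also has a register of followers, which holds a clause name and a three-bit *answer*. The answer is *truthful* if it lists $z_{v,j}$ for the blocks $j$ of the three literals of the named clause. The tip's function is $1$ for a truthful answer and $0$ otherwise.

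Call a vector of $m$ answers *accepted* for a clause $q$ if it is the vector of truthful answers for the encoding of some assignment that satisfies $q$. Add a central checker adjacent to all registers. If they all name the same clause $q$, its function is the least number of answers that must be changed to obtain an accepted vector. Otherwise its function is $0$. The graph is a subgraph of a thick star.

Suppose first that the formula is satisfiable, and let $z$ encode a satisfying assignment. If $e$ answers are untruthful, the tips contribute $m-e$ and the center at most $e$. Hence $\mathrm{OPT}\le m$.

Now suppose that it is unsatisfiable, and take any $z$. Decode each word $(z_{v,j})_v$ to a nearest codeword. The resulting assignment violates some clause $q$. Let all registers name $q$ and answer truthfully.

Every assignment satisfying $q$ differs from the decoded one in a block $j$ that meets $q$. By the triangle inequality, its codeword for that block is at distance at least $m/4$ from $(z_{v,j})_v$. So the center contributes at least $m/4$, and $\mathrm{OPT}\ge5m/4$.

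For fixed $\ell$, the instance is built in time $2^{\hat n/\ell}\operatorname{poly}(\hat n)$. A $\rho$-approximation running in time $O(L^a)$ would thus solve 3-SAT in time $2^{a\hat n/\ell}\operatorname{poly}(\hat n)$ for every $\ell$. This contradicts ETH. ∎

## 6 Constant-Factor Approximation for Bounded Treewidth

We turn to algorithms. From now on, $k$ is a fixed bound on the number of strategies. For a plan $F$, let $\mu_i(F)$ be the maximum of $w_i$, and put
$$A=\min_F\sum_i\mu_i(F).$$

**Theorem 6.1.** *Fix $\omega$ and put $\kappa=(\omega+1)2^{\omega+1}k^\omega$. On graphs of treewidth at most $\omega$, Game Implementation is in NP and has a polynomial-time $\kappa$-approximation. Moreover, $A$ is computable in polynomial time and $\mathrm{OPT}\le A\le\kappa\cdot\mathrm{OPT}$.*

From a tree decomposition we obtain a chordal supergraph $H^*$ of $H$ and a vertex order with the following property. The later neighbors of each $i$ in $H^*$ form a clique $\operatorname{Up}(i)$ of size at most $\omega$.

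The key fact is that a constant fraction of the individual worst cases can occur together, however large the degrees are.

**Lemma 6.2.** *Every plan satisfies $\operatorname{val}(F)\le\sum_i\mu_i(F)\le\kappa\operatorname{val}(F)$.*

*Proof.* The first inequality is clear. Properly color $H^*$ with $\omega+1$ colors, and let $S$ be the color class of largest total $\mu$-weight. Each clique $\{j\}\cup\operatorname{Up}(j)$ contains at most one member of $S$, which we call the *owner* of $j$. For $i\in S$, let $y^i\in P_{N[i]}$ maximize $w_i$.

Mark each $i\in S$ independently with probability $1/2$. If $j$ has a marked owner $i$ and $j\in N[i]$, put $x_j=y^i_j$. Choose all other $x_j$ independently and uniformly from $P_j$.

Fix $i\in S$. It owns every vertex of $N[i]\setminus\operatorname{Up}(i)$ and no vertex of $\operatorname{Up}(i)$. With probability at least $2^{-(\omega+1)}$, it is marked and no owner of a vertex in $\operatorname{Up}(i)$ is marked. Given this event, $x$ extends $y^i$ with probability at least $k^{-\omega}$. Payments are nonnegative, so
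$$\operatorname{val}(F)\ge\mathbb E[W(x)]\ge2^{-(\omega+1)}k^{-\omega}\sum_{i\in S}\mu_i\ge\frac1\kappa\sum_i\mu_i.\qquad∎$$

We also use the following standard consequence of dynamic programming over a tree decomposition.

**Observation 6.3.** *A sum of unary costs subject to binary constraints can be optimized in polynomial time if the domains have polynomial size and the constraint graph has bounded treewidth.*

*Proof of Theorem 6.1.* Suppose each player has a variable of constant domain size, and the objective has one term for each $N[i]$. For each $i$, add a variable that holds all values on $N[i]$ and must agree with the individual variables. Its domain has size $2^{O(\Delta+1)}$. Adding it to every bag that contains $i$ only doubles the bag sizes, so Observation 6.3 applies.

With the maps $F_i$ as variables, this computes $A$ and a plan attaining it. Lemma 6.2 gives the guarantee. With strategies as variables, it computes the value of a given plan and the conditional maxima needed to test safety. Hence Lemma 2.1 gives membership in NP. ∎

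If $A=0$, this algorithm is optimal. In the approximation schemes below we therefore assume $A>0$.

## 7 Exact Algorithms and an FPTAS

**Theorem 7.1.** *Fix $t$. Game Implementation has an FPTAS on graphs with no $t$-wall, $t$-spider, $t$-bush, or thick $t$-path as a topological minor. It is polynomial-time solvable on graphs with no $t$-path or $t$-bush as a topological minor.*

Graphs that exclude a wall as a topological minor have bounded treewidth (Robertson and Seymour 1986), so Section 6 applies to them. We need a finer decomposition as well.

A *tree-partition* partitions the vertices into bags $Z_\tau$, indexed by the nodes of a rooted tree, so that every edge lies within a bag or joins the bags of adjacent nodes. Its *width* is the largest bag size. Let $Y_\tau$ be the union of the bags in the subtree at $\tau$. The *$t$-fan* is a path on $t$ vertices together with a vertex adjacent to all of them.

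**Lemma 7.2.** *For every $t$ there is a $\lambda$ with the following property. Let a connected graph have no $t$-wall, $t$-fan, thick $t$-path, or thick $t$-star as a topological minor. Then one can compute in polynomial time a tree-partition of width at most $\lambda$ in which all bags are nonempty, every $Y_\tau$ is connected, and every node has at most $\lambda\Delta$ children.*

*Proof.* Ding and Oporowski (1996) proved that excluding these four topological minors guarantees a tree-partition of bounded width. Bodlaender, Groenland, and Jacob (2022) compute one of width $O(b^7)$ in polynomial time whenever one of width $b$ exists.

Root it at a nonempty bag. Replace each node $\tau$ by one node for each component $K$ of the graph induced on $Y_\tau$. This node has bag $K\cap Z_\tau$, and its parent is the component one level up that contains $K$. Every non-root component has an edge to its parent's bag, since the graph is connected. So the bags are nonempty and the bound on the number of children holds. ∎

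Let $B_\tau$ be the union of $Z_\tau$ and the parent's bag, with $B_\tau=Z_\tau$ at a root. Let $R_\tau$ be the union of $B_\tau$ and the children's bags. Then $|B_\tau|\le2\lambda$ and $|R_\tau|=O(\Delta+1)$.

Fix a plan. For $y\in P_{B_\tau}$, the *message* $m_\tau(y)$ is the maximum of $\sum_{i\in Y_\tau}w_i$ over the profiles in $P$ that extend $y$. Different child subtrees are not adjacent, so
$$m_\tau(y)=\max_{x\in P_{R_\tau}\text{ extending }y}\Big(\sum_{i\in Z_\tau}w_i(x)+\sum_{\sigma\text{ child of }\tau}m_\sigma(x|_{B_\sigma})\Big).\tag{3}$$
We use one tree-partition per component. The value of the plan is then the sum over all roots of $\max m_\tau$.

Call a node $\sigma$ *large* if it is a root or $|Y_\sigma|>t^t$, and *small* otherwise.

**Claim 7.3.** *If the graph has no $t$-spider or $t$-bush as a topological minor, then every node has fewer than $2t\lambda$ large children.*

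*Proof.* For a large child $\sigma$ of $\tau$, choose an edge from some $a\in Z_\tau$ to some $u\in Y_\sigma$. Take a spanning tree of $Y_\sigma$ rooted at $u$. It has more than $t^t$ vertices. So it contains a downward path from $u$ on $t$ vertices, or a vertex with $t$ children.

The first case gives a leg of a spider centered at $a$. The second gives a subdivided branch of a bush rooted at $a$. Among $2t\lambda$ large children, some $t$ share both the vertex $a$ and the case. Their sets $Y_\sigma$ are disjoint, so we obtain a forbidden topological minor. ∎

*Proof of Theorem 7.1.* The $t^2$-fan contains the $t$-spider, and the thick $(t+1)$-star contains a subdivided $t$-bush. Thus Lemma 7.2 applies in the first part of the theorem. Large walls, spiders, and thick paths contain long paths. So, after increasing $t$, the lemma and Claim 7.3 also apply in the second part.

*The FPTAS.* Put $\eta=\varepsilon A/(\kappa n)$. For each large node $\tau$, from the bottom up, we store pairs consisting of a plan on $B_\tau$ and a rounded message.

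To generate them, enumerate all plans on $B_\tau$ and on the sets $Y_\sigma$ of the small children. These involve $O(\Delta+1)$ players, and we compute the small children's messages exactly. For each large child, choose a stored pair that agrees on $Z_\tau$. Evaluate (3) and round each entry up to a multiple of $\eta$. Store the result, with one way of obtaining it, if no entry exceeds $2A$.

A message has at most $k^{2\lambda}$ entries, each with $O(n/\varepsilon)$ possible values. By Claim 7.3, the running time is polynomial in $L$ and $1/\varepsilon$.

Every stored message bounds the true message of its plan from above. For an optimal plan, rounding adds at most $n\eta\le\varepsilon\cdot\mathrm{OPT}$ in total, so its messages are never discarded. Choosing the best pair at each root gives a $(1+\varepsilon)$-approximation.

*The exact algorithm.* A path from the root bag to another bag meets all bags in between. Since there is no long path, the tree has bounded height. By Claim 7.3, each component has boundedly many large nodes. Each of these, with the subtrees of its small children, holds at most $\lambda+\lambda\Delta t^t$ players.

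Hence each component has $O(\log L)$ players, and we can enumerate its plans and profiles. Values add over components, and a plan is safe exactly when it is safe on every component. So we can compute OPT and decide whether a safe plan attains it. Lemma 2.1 then decides the instance. ∎

With only two strategies, paths cease to be an obstruction.

**Theorem 7.4.** *Game Implementation is polynomial-time solvable for degree at most two and two strategies per player.*

*Proof.* In a plan, each player is either free and unpaid, or *pinned* to one strategy. Suppose a pinned player has $O_i=X_i$ and only free neighbors. Freeing it removes its payment, changes no other payment, and creates no tight pair. So the condition of Lemma 2.1 is preserved, and we may assume that no such player exists.

Cut every edge whose ends are both free or both pinned. In each resulting *piece*, free and pinned players alternate. The payments in a piece depend on no free player outside it. Thus values add over pieces, and a plan is safe exactly when all its pieces are safe.

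A pinned player in the interior of a piece has $|O_i|=1$. Hence a piece, together with the plan on it and on its outer neighbors, is determined by its ends and $O(1)$ further bits. There are $O(n^2)$ candidates. We compute the value and safety of each as in Theorem 6.1.

On a path, concatenating candidates that agree at the cut edges is a shortest-path problem. It gives the least value overall and the least value using only safe pieces. On a cycle, try every choice of one cut edge and of the plan on its ends. Also try the at most two plans without a cut edge. Summing over components and applying Lemma 2.1 decides the instance. ∎

## 8 A PTAS for Graphs Without Walls and Thick Stars

**Theorem 8.1.** *For every fixed $t$, Game Implementation has a PTAS on graphs with no $t$-wall or thick $t$-star as a topological minor.*

A node may now have $\Theta(\log L)$ large children, so trying all combinations of their messages takes too long. We round these messages much more coarsely, relative to their total size. Such rounding is affordable only on boundedly many levels. We therefore first reduce the height, by charging a few players their individual worst case $\mu_i$.

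The *treedepth* of a graph is the least number of levels of a rooted forest on its vertices in which every edge joins a vertex to an ancestor. A graph of treedepth $d$ has no path on $2^d$ vertices. The next lemma is an algorithmic form of a result of Dvořák and Sereni (2020).

**Lemma 8.2.** *Fix $a\ge1$ and $\omega$. Given a chordal graph $H^*$ with clique number at most $\omega+1$, one can compute in polynomial time a list of $a^\omega$ vertex sets $Q$ such that each $H^*-Q$ has treedepth at most $a^\omega$, and each vertex lies in at most an $\omega/a$ fraction of the sets.*

*Proof.* For $\omega=0$, take $Q=\emptyset$. Otherwise, divide each component into breadth-first layers.

For a connected set within one layer, its neighbors in the previous layer form a clique. Indeed, two nonadjacent ones would be joined through the set and through earlier layers, giving a chordless cycle.

Moreover, every clique within a non-root layer has a common neighbor in the previous layer. Otherwise two vertices of the previous layer would have incomparable neighborhoods in the clique, giving a chordless 4-cycle.

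So the graph $H_0$ formed by the edges within layers is chordal with clique number at most $\omega$. Apply induction to it. For each resulting set and each residue modulo $a$, form $Q$ by adding all layers of that residue. Each vertex lies in at most an $(\omega-1)/a+1/a$ fraction of these sets.

Each component of $H_0-Q$ has a treedepth tree with at most $a^{\omega-1}$ levels. Its remaining neighbors in the previous layer form a clique, so they lie on one root-to-leaf path. If there are any, hang its tree below the deepest of them. Fewer than $a$ trees are stacked in this way. ∎

*Proof of Theorem 8.1.* The treewidth is at most a constant $\omega\ge1$. Take $H^*$, $\kappa$, and $A$ from Section 6. Let $F^*$ be an optimal plan and write $\mu_i^*=\mu_i(F^*)$.

*Reducing the height.* Apply Lemma 8.2 with $a=\lceil2\kappa\omega(\omega+1)/\varepsilon\rceil$. For a listed set $Q$, let $D$ consist of the players $i$ for which $\{i\}\cup\operatorname{Up}(i)$ meets $Q$. Each player lies in $D$ for at most an $\omega(\omega+1)/a$ fraction of the list. By Lemma 6.2, some listed $Q$ satisfies
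$$\sum_{i\in D}\mu_i^*\le\tfrac\varepsilon2\,\mathrm{OPT}.\tag{4}$$
We run the following algorithm for every listed $Q$ and keep the best result.

Obtain $H'$ from $H$ by deleting the edges with both ends in $D$. Players outside $D$ keep their whole neighborhood.

Let $j\in Q$. Since $Q\subseteq D$, every neighbor $i$ of $j$ in $H'$ lies outside $D$. Then $j\notin\operatorname{Up}(i)$, and hence $i\in\operatorname{Up}(j)$. So these neighbors form a clique of $H^*-Q$, and $j$ can be added as a leaf to a treedepth forest of that graph. It follows that $H'$ has treedepth at most $a^\omega+1$.

Thus $H'$ has no long path, and therefore no large wall, fan, or thick path as a topological minor. As a subgraph of $H$, it also excludes the thick $t$-star. Lemma 7.2 gives tree-partitions of its components of width at most $\lambda$ and with at most $h$ levels. Both $\lambda$ and $h$ depend only on $t$, $k$, and $\varepsilon$. Recurrence (3) holds for these tree-partitions once the payments of $D$ are omitted, and we use it in this form.

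*The constraint problem.* Put $\gamma=\varepsilon/(4\kappa h)$ and $\eta=\gamma A/n$. A *table* at $\tau$ is a function on $P_{B_\tau}$ whose entries are multiples of $\eta$ in $[0,4\kappa A]$. We introduce three kinds of variables.

- Each player $j$ has the variable $F_j$.
- Each $i\in D$ has a variable holding a plan on $N[i]$, the neighborhood in $H$. Its cost is $\mu_i$.
- Each node $\tau$ has a variable $\xi_\tau$. It holds a plan on $R_\tau$, a table $\tilde m_\tau$, and a table $\tilde m_\sigma$ for each child $\sigma$. At a root its cost is $\max\tilde m_\tau$.

All other costs are zero. We allow only those values of $\xi_\tau$ that satisfy two conditions:

1. $\tilde m_\tau$ is at least the right side of (3), evaluated with the children's tables.
2. If $\tau$ has $d\ge1$ children, there is a multiple $\theta$ of $\eta$ in $[\eta,4\kappa A]$ such that all entries of the children's tables are multiples of $\theta$, and $\sum_\sigma\max\tilde m_\sigma\le4d\theta/\gamma$.

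The constraints require agreement on shared data. The variable of $i\in D$ must agree with each $F_j$ for $j\in N[i]$. The variable $\xi_\tau$ must agree with each $F_j$ for $j\in Z_\tau$, and with the variable of its parent.

Every feasible assignment describes a plan $F$. By the first condition and induction, each table bounds the true message from above. The total cost is therefore at least $\operatorname{val}(F)$. The theorem now follows from two claims.

**Claim 8.3.** *For fixed $\varepsilon$, the constraint problem can be solved in polynomial time.*

*Proof.* We check the hypotheses of Observation 6.3. There are polynomially many plans on $R_\tau$ or $N[i]$, tables $\tilde m_\tau$, and values $\theta$.

Let $q=k^{2\lambda}$. After division by $\theta$, the children's tables form a list of at most $qd$ nonnegative integers with sum at most $4qd/\gamma$. There are at most $2^{qd(1+4/\gamma)}$ such lists. This is polynomial because $d\le\lambda\Delta$.

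Next, take a tree decomposition of $H$ of width $\omega$. In every bag, replace each player $j$ by $F_j$, by its second variable if $j\in D$, and by the at most $h$ variables $\xi_\tau$ with $j\in Y_\tau$. Each $Y_\tau$ is connected in $H$, so the bags containing $\xi_\tau$ form a subtree. Every constrained pair shares a bag, and bags have size at most $(\omega+1)(h+2)$. ∎

**Claim 8.4.** *If (4) holds, some feasible assignment has cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Use the plan $F^*$, and put
$$s_\tau=\sum_{i\in Y_\tau}(\mu_i^*+A/n).$$
The true message at $\tau$ is at most $s_\tau$. By Section 6, the sum of $s_\tau$ over all roots is at most $2\kappa\cdot\mathrm{OPT}\le2\kappa A$.

Suppose $\tau$ has $d\ge1$ children. Then $d\le|Y_\tau|$, so $\gamma s_\tau/d\ge\eta$. Let $\theta_\tau$ be the largest multiple of $\eta$ that is at most $\gamma s_\tau/d$. Then
$$\gamma s_\tau/2\le d\theta_\tau\le\gamma s_\tau .$$
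Define the tables from the bottom up by (3). Round the table of each child of $\tau$ up to multiples of $\theta_\tau$, and each root table up to multiples of $\eta$. The first condition holds by construction.

Rounding the children of a node $\tau$ adds at most $\gamma s_\tau$ in total. The sets $Y_\tau$ on one level are disjoint. Hence all rounding strictly below $\tau$ adds at most $(h-1)\gamma s_\tau$. As $h\gamma\le1$, we get
$$\sum_\sigma\max\tilde m_\sigma\le2s_\tau\le4d\theta_\tau/\gamma,$$
which is the second condition.

At a root, the last rounding adds at most $\eta\le\gamma s_\tau$. So all entries lie in $[0,4\kappa A]$. The total excess at the roots is at most $h\gamma\cdot2\kappa\cdot\mathrm{OPT}=\frac\varepsilon2\mathrm{OPT}$. Adding (4) proves the claim. ∎

This completes the proof of Theorem 8.1. ∎

## 9 Characterization of Tractable Graph Classes

*Proof of Theorem 1.1.* In each of the six families, larger members contain smaller ones. So, for each family, either $\mathcal H$ contains all members and their subgraphs, or all sufficiently large members are excluded as topological minors.

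The "if" directions are Theorems 7.1, 8.1, and 6.1. The last of these also gives membership in NP.

For the converses, recall that every planar graph of degree at most three is a topological minor of a wall. If $\mathcal H$ contains all walls, Theorem 3.1 therefore gives $\Sigma_2^p$-completeness and rules out every approximation factor. The other five families act as follows.

- Thick stars rule out a PTAS (Theorem 5.2).
- Spiders, bushes, and thick paths each rule out an FPTAS (Theorems 4.1 and 5.1).
- Paths and bushes each rule out a polynomial-time algorithm (Theorem 4.1).

All these reductions use at most three strategies per player, and ETH implies $\mathrm P\ne\mathrm{NP}$. ∎
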